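# An elementary proof of second-order optimality conditions for ℓ-stable vector functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the second-order sufficient condition of Bednařík and Pastor for a function $f:\mathbb R^m\to\mathbb R^n$ that is ℓ-stable at a point, where $\mathbb R^n$ is ordered by a closed, convex, pointed cone with nonempty interior. Neither continuity nor differentiability is assumed, and Rademacher's theorem is not used. Their necessary conditions are proved as well.

## 1. Introduction, notation and preliminaries

Many second-order optimality conditions in nonsmooth optimization were first obtained for $C^{1,1}$ functions, that is, functions with a locally Lipschitz derivative. For vector problems, see Ginchev, Guerraggio and Rocca [7]. Bednařík and Pastor replaced the $C^{1,1}$ property by the weaker ℓ-stability at a single point, first for scalar functions [1] and then for vector functions [3]. Our purpose is to simplify the proof of their main result, the sufficient condition [3, Thm. 3.4], with its hypotheses unchanged.

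All norms are Euclidean. Throughout, $f:\mathbb R^m\to\mathbb R^n$ is a function and $C\subset\mathbb R^n$ is a closed, convex, pointed cone with $\operatorname{int}C\neq\emptyset$. We write
$$C'=\{\xi:\langle\xi,c\rangle\ge0\ \text{ for all }c\in C\},\qquad \Gamma=\{\xi\in C':\|\xi\|=1\},\qquad \sigma(z)=\max_{\xi\in\Gamma}\langle\xi,z\rangle .$$
We use the bipolar theorem $C''=C$ [11, Thm. 14.1]. It shows that $\Gamma$ spans $\mathbb R^n$, because a vector orthogonal to $\Gamma$ lies in $C\cap(-C)=\{0\}$. The function $\sigma$ is sublinear, $\sigma(z)\le\|z\|$, and
$$\sigma(z)\le0\iff z\in-C,\qquad \sigma(z)<0\iff z\in-\operatorname{int}C. \tag{1.1}$$
The first equivalence is the bipolar theorem. For the second, note that $\{\sigma<0\}$ is open, and that if $z\in-\operatorname{int}C$ and $\xi\in\Gamma$, then $z+\varepsilon\xi\in-C$ for some $\varepsilon>0$, so $\langle\xi,z\rangle\le-\varepsilon$.

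**Definition 1.1.** A point $x\in\mathbb R^m$ is

- (a) a *w-minimizer* of $f$ if $f(z)-f(x)\notin-\operatorname{int}C$ for all $z$ near $x$;
- (b) an *isolated minimizer of second order* if there is $A>0$ such that
$$\sigma(f(z)-f(x))\ge A\|z-x\|^2\quad\text{for all $z$ near $x$}. \tag{1.2}$$

By (1.1), condition (a) is (1.2) with $A=0$.

When the Fréchet derivative $f'(x)$ exists, define $q_t(u)$ for $t>0$ and $u\in\mathbb R^m$ by
$$f(x+tu)-f(x)=tf'(x)u+\frac{t^2}{2}\,q_t(u). \tag{1.3}$$
The second-order Dini derivative $f''_D(x;u)$ is the set of cluster points of $q_t(u)$ as $t\downarrow0$. Put
$$\Lambda(x)=\{\xi\in\Gamma:\xi f'(x)=0\},\qquad \mu(u)=\min_{y\in f''_D(x;u)}\ \max_{\xi\in\Lambda(x)}\langle\xi,y\rangle .$$
The set $\Lambda(x)$ is denoted by $\triangle(x)\cap C'$ in [3]. The following result is the starting point of that paper.

**Theorem 1.1** ([7, Thm. 5]). *Let $f$ be of class $C^{1,1}$ and let $\Lambda(x)\ne\emptyset$. Assume that each unit vector $u$ satisfies either $f'(x)u\notin-C$, or $f'(x)u\in-(C\setminus\operatorname{int}C)$ and $\mu(u)>0$. Then $x$ is an isolated minimizer of second order.*

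Khanh and Tuan [9] weakened the $C^{1,1}$ assumption to calmness of $f'$ at $x$. In [3] it is weakened to ℓ-stability at $x$, a condition on lower Dini derivatives. The difficulty is to obtain enough regularity from that condition. The argument of [3] proceeds as follows:

1. Continuity near $x$ is taken from the separate paper [2].
2. A mean value theorem from [1] and a uniform bound on Dini derivatives give the Lipschitz property.
3. Rademacher's theorem provides points of differentiability $x_i\to x$, and $f'(x)$ is constructed as the limit of $f'(x_i)$.
4. An estimate for $q_t$ is derived, and the reader is referred to the methods of [7] for the conclusion.

Among later works, Ginchev [6] characterized ℓ-stability, and Pastor [10] proved strict differentiability of ℓ-stable functions on arbitrary normed spaces. Ivanov [8] gave a short treatment of the scalar condition, in which continuity near $x$ is assumed and differentiability is quoted from [1].

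We replace the first three steps by two observations. First, finite lower Dini derivatives in two opposite directions force lower semicontinuity along a line, which is enough to start a mean value argument. Second, adding the resulting estimates around a small triangle shows that the lower Dini derivative at $x$ is linear. The proof of the main theorem (Theorem 3.2) then consists of Section 2 and one compactness argument. We do not invoke Theorem 1.1 or any earlier result on ℓ-stability.

Several ingredients are borrowed. The minimization argument in Lemma 2.1 is the classical one behind Diewert's mean value theorem [5]. The use of a basis in $\Gamma$ and an estimate of type (2.5) occur in [3]. The compactness and separation arguments of Section 3 are standard (compare [7–9]), as is the use of parabolic curves [4]. The proofs in [1, 2, 6, 10] were not available for comparison, so no priority is claimed for individual steps.

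## 2. Regularity of ℓ-stable vector functions

For $g:\mathbb R^m\to\mathbb R$, the lower Dini derivative is
$$g^\ell(y;h)=\liminf_{t\downarrow0}\frac{g(y+th)-g(y)}{t}.$$

**Definition 2.1** ([3, Def. 2.1]). The function $f$ is *ℓ-stable at $x$* if there are $K,\delta>0$ such that, for every $\xi\in\Gamma$, the function $g=\langle\xi,f(\cdot)\rangle$ satisfies
$$|g^\ell(y;h)-g^\ell(x;h)|\le K\|y-x\|\,\|h\|\qquad(\|y-x\|\le\delta,\ h\in\mathbb R^m). \tag{2.1}$$

As in [3], the inequality entails that the derivatives in it are finite. It is stated there for unit vectors $h$, which is equivalent by positive homogeneity.

We begin with a mean value inequality that has no continuity hypothesis.

**Lemma 2.1.** *Let $g:\mathbb R^m\to\mathbb R$ and $a,h\in\mathbb R^m$. Suppose that $g^\ell(\cdot\,;h)$ and $g^\ell(\cdot\,;-h)$ are bounded on the segment $[a,a+h]$. If $|g^\ell(\cdot\,;h)-c|\le\varepsilon$ on this segment, then*
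$$|g(a+h)-g(a)-c|\le\varepsilon .$$

*Proof.* Let $D$ denote the lower right Dini derivative of a function of one variable. If $\psi$ is lower semicontinuous on $[s,t]$, where $s<t$, then
$$D\psi<\lambda\ \text{ on }[s,t)\quad\Longrightarrow\quad\psi(t)-\psi(s)\le\lambda(t-s). \tag{2.2}$$
Indeed, $\psi(\tau)-\lambda\tau$ attains its minimum over $[s,t]$. It cannot do so on $[s,t)$, where its lower right derivative is negative, so it does so at $t$.

Put $\varphi(t)=g(a+th)$, and choose $M$ with $|g^\ell(\cdot\,;\pm h)|<M$ on the segment. For each $t\in[0,1]$ we have $\varphi(t\pm\tau)\ge\varphi(t)-M\tau$ for all small $\tau>0$. Hence $\varphi$ is lower semicontinuous on $[0,1]$.

Applying (2.2) with $\lambda=M$ to $\varphi$ and to $\varphi(1-\cdot)$ gives $|\varphi(t)-\varphi(s)|\le M|t-s|$ on $[0,1]$. Thus $\varphi$ is continuous there, and (2.2) applies to both $\varphi$ and $-\varphi$. Since
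$$D\varphi\le c+\varepsilon,\qquad D(-\varphi)\le-D\varphi\le-c+\varepsilon,$$
we obtain $c-\varepsilon\le\varphi(1)-\varphi(0)\le c+\varepsilon$. ∎

**Proposition 2.1.** *Let $f$ be ℓ-stable at $x$, with $\delta$ as in (2.1). Then there are a linear map $T:\mathbb R^m\to\mathbb R^n$ and $L>0$ such that*
$$\|f(b)-f(a)-T(b-a)\|\le Lr\|b-a\| \tag{2.3}$$
*whenever $\|a-x\|,\|b-x\|\le r\le\delta$. In particular, $f$ is strictly differentiable at $x$ and $f'(x)=T$.*

*Proof.* Fix $\xi\in\Gamma$, and put $g=\langle\xi,f(\cdot)\rangle$ and $p=g^\ell(x;\cdot)$. By (2.1), Lemma 2.1 applies with $h=b-a$, $c=p(b-a)$ and $\varepsilon=Kr\|b-a\|$. It gives
$$|g(b)-g(a)-p(b-a)|\le Kr\|b-a\|. \tag{2.4}$$

Let $v,w\in\mathbb R^m$ and let $t>0$ be small. Apply (2.4), with $r=t(\|v\|+\|w\|)$, to the three pairs
$$(x,\ x+tv),\qquad(x+tv,\ x+tv+tw),\qquad(x,\ x+tv+tw).$$
The first two increments of $g$ add up to the third. Since $p$ is positively homogeneous, it follows that
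$$t\,|p(v)+p(w)-p(v+w)|\le2Kt^2(\|v\|+\|w\|)^2 .$$
Divide by $t$ and let $t\downarrow0$. We find that $p$ is additive, and therefore linear.

Now take a basis $\xi_1,\dots,\xi_n\in\Gamma$ of $\mathbb R^n$, with corresponding linear functionals $p_1,\dots,p_n$. Define $T$ by $\langle\xi_i,Th\rangle=p_i(h)$ for all $i$. Then (2.3) follows from (2.4), because $\max_i|\langle\xi_i,\cdot\rangle|$ is a norm on $\mathbb R^n$. ∎

We shall use this estimate in the following form.

**Lemma 2.2.** *Let $f$ be ℓ-stable at $x$, let $t_k\downarrow0$ and let $u_k\to u$. Then the sequence $q_{t_k}(u)$ is bounded, and $q_{t_k}(u_k)-q_{t_k}(u)\to0$.*

*Proof.* For $\|u\|,\|v\|\le\rho$ and $t\rho\le\delta$, inequality (2.3) with $a=x+tu$, $b=x+tv$ and $r=t\rho$ reads
$$\|q_t(v)-q_t(u)\|\le2L\rho\|v-u\|. \tag{2.5}$$
Take $v=0$ for the first assertion, noting that $q_t(0)=0$, and $v=u_k$ for the second. ∎

In particular, $f''_D(x;u)$ is nonempty and compact, so $\mu(u)$ is well defined whenever $\Lambda(x)\ne\emptyset$.

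## 3. Optimality conditions

The first theorem contains the necessary conditions [3, Thms. 3.1–3.3]. It is not needed for the sufficient condition that follows it.

**Theorem 3.1.** *Let $f$ be ℓ-stable at a w-minimizer $x$. Then $\Lambda(x)\ne\emptyset$, and $f'(x)u\notin-\operatorname{int}C$ for all $u\in\mathbb R^m$. Moreover, whenever $f'(x)u\in-C$,*

- *(i) $\mu(u)\ge0$;*
- *(ii) $\operatorname{conv}(\{y\}\cup\operatorname{Im}f'(x))\cap(-\operatorname{int}C)=\emptyset$ for all $y\in f''_D(x;u)$;*
- *(iii) $\mu(u)\ge2A\|u\|^2$, if $x$ is an isolated minimizer of second order with constant $A$.*

*Proof.* Put $T=f'(x)$, and suppose that (1.2) holds with some $A\ge0$. Let $Tu\in-C$ and $y\in f''_D(x;u)$, and put $\beta=2A\|u\|^2$. We claim that
$$\langle\xi,y\rangle\ge\beta\quad\text{for some }\xi\in\Lambda(x). \tag{3.1}$$

Choose $t_k\downarrow0$ with $q_{t_k}(u)\to y$. For $w\in\mathbb R^m$, set $u_k=u+t_kw/2$. By (1.3),
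$$f(x+t_ku_k)-f(x)=t_kTu+\frac{t_k^2}{2}\big(Tw+q_{t_k}(u_k)\big).$$
Since $\sigma$ is sublinear and $\sigma(Tu)\le0$, inequality (1.2) gives $\sigma(Tw+q_{t_k}(u_k))\ge2A\|u_k\|^2$ for large $k$. By Lemma 2.2, $\sigma(y+Tw)\ge\beta$.

On the other hand, $\sigma(\beta b-c)<\beta$ whenever $\|b\|\le1$ and $c\in\operatorname{int}C$. Two disjoint nonempty convex subsets of $\mathbb R^n$ can be separated by a hyperplane [11, Thm. 11.3]. Hence there is a unit vector $\xi$ with
$$\langle\xi,y+Tw\rangle\ge\langle\xi,\beta b-c\rangle\qquad(w\in\mathbb R^m,\ \|b\|\le1,\ c\in\operatorname{int}C).$$
Scaling $w$ gives $\xi T=0$. Scaling $c$ gives $\xi\in C'$, since $\operatorname{int}C$ is dense in $C$. Taking $b=\xi$ and letting $c\to0$ proves (3.1).

The choice $u=0$, $y=0$ shows that $\Lambda(x)\ne\emptyset$. An element of $\Lambda(x)$ vanishes on $\operatorname{Im}T$ and is negative on $-\operatorname{int}C$, so these two sets are disjoint. Assertions (i) and (iii) follow directly from (3.1). Finally, the functional $\xi$ in (3.1) is nonnegative on $\operatorname{conv}(\{y\}\cup\operatorname{Im}T)$, which gives (ii). ∎

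We come to the main theorem, which is [3, Thm. 3.4].

**Theorem 3.2.** *Let $f$ be ℓ-stable at $x$ and let $\Lambda(x)\neq\emptyset$. Assume that each unit vector $u\in\mathbb R^m$ satisfies one of the conditions*

- *(i) $f'(x)u\notin-C$;*
- *(ii) $f'(x)u\in-(C\setminus\operatorname{int}C)$ and $\displaystyle\min_{y\in f''_D(x;u)}\max_{\xi\in\Lambda(x)}\langle\xi,y\rangle>0$.*

*Then $x$ is an isolated minimizer of second order for $f$.*

*Proof.* Suppose not. Then there are $t_k\downarrow0$, $\varepsilon_k\downarrow0$ and unit vectors $u_k$ such that $\sigma(f(x+t_ku_k)-f(x))<\varepsilon_kt_k^2$. By (1.3),
$$\langle\xi,f'(x)u_k\rangle+\frac{t_k}{2}\langle\xi,q_{t_k}(u_k)\rangle<\varepsilon_kt_k\qquad\text{for all }\xi\in\Gamma. \tag{3.2}$$
Pass to a subsequence along which $u_k\to u$, so that $\|u\|=1$. By Lemma 2.2, along a further subsequence $q_{t_k}(u)$ and $q_{t_k}(u_k)$ have a common limit $y\in f''_D(x;u)$.

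Letting $k\to\infty$ in (3.2) gives $\langle\xi,f'(x)u\rangle\le0$ for all $\xi\in\Gamma$. Thus $f'(x)u\in-C$, and (i) fails.

For $\xi\in\Lambda(x)$, the first term of (3.2) is zero. Dividing by $t_k$ and letting $k\to\infty$ gives $\langle\xi,y\rangle\le0$. Thus (ii) fails as well, a contradiction. ∎

By Theorem 3.1, these conditions are also necessary for a point of ℓ-stability to be an isolated minimizer of second order.

We end with an example showing why Lemma 2.1 needs both directions $h$ and $-h$.

**Example 3.1.** Let $g(t)=0$ for $t<0$ and $g(t)=1$ for $t\ge0$. Then $g^\ell(\cdot\,;1)\equiv0$, although $g(0)-g(-1)=1$. The jump is detected only in the opposite direction, where $g^\ell(0;-1)=-\infty$. Condition (2.1) controls both directions, and this is why no separate continuity theorem is required.
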